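# THE FUNCTIONS DEFINED BY ESOTERIC CONSTRAINTS IN LOG-LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sampling zeros can make a log-linear model parameter redundant even though its maximum likelihood estimate exists. The nonestimable parameters are then fixed by "esoteric constraints", which depend only on the positions of the zeros. We determine exactly which functions these constraints can define. On the multiplicative scale, a positive function expresses a parameter in terms of estimable ones if and only if it is algebraic over the rationals and extends holomorphically, without zeros, to a sector about the positive orthant. Every such function is forced, whatever the positive counts, by a pattern of zeros in a three-way table under the model of no three-factor interaction, with the cells in zero margins omitted. In particular, zeros alone can fix the ratio of two fitted means at any positive algebraic number. Every such function also occurs in a complete table with just two esoteric constraints, if the remaining estimable parameters are held fixed.

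## 1. Introduction

Zero cell counts affect a log-linear model in two ways. They may prevent the maximum likelihood estimate (MLE) from existing, as studied by Haberman (1973), Eriksson et al. (2006) and Fienberg and Rinaldo (2012). They may also leave too few positive cells to determine the parameters. Sharifi Far, Papathomas and King (2021) treat the second effect as parameter redundancy, in the sense of Catchpole and Morgan (1997).

Sharifi Far et al. observed that a model can be parameter redundant and still have an MLE. The likelihood then imposes additional equations on the parameters, which they named esoteric constraints. Their example, for a $2^3$ table, is the linear equation $\theta^X+\theta^Y+\theta^{XY}=0$. They proposed the general properties of these constraints as a subject for further research.

One might hope that the constraints can always be reported in a similarly simple form, at least for familiar models. We show that they cannot, and find the exact limit of what they can express. The functions they define have two properties, one algebraic and one analytic. Conversely, every function with these properties occurs for the model $(XY,XZ,YZ)$, once the cells in zero margins are omitted. No further restriction on these functions is therefore possible.

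Section 1.1 fixes the notation, and Section 2 states the characterisation. Section 3 gives a representation theorem for algebraic functions, which Section 4 converts into tables. Section 5 relates the results to earlier work, and Section 6 contains a discussion. The theorems are proved in the Appendix.

### 1.1 Log-linear models and patterns of zeros

Let $L$ be a finite set of cells with independent Poisson counts $y_i$ and means $\mu_i$. A log-linear model is $m=\log\mu=A\theta$, where $A$ is an integer matrix of full column rank $p$. Its column space is denoted by $\mathcal M$. The *pattern of zeros* is $L_0=\{i:y_i=0\}$, and $L_+$ is its complement. Put
$$\mathcal K=\{f\in\mathcal M: f_i=0\text{ for all }i\in L_+\}.$$
The elements of $\mathcal K$ are the vectors $A\alpha$, where $\alpha$ annihilates the derivative matrix of Sharifi Far et al. The *deficiency* is $d=\dim\mathcal K$, and the model is parameter redundant if $d>0$.

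By a *parameter* we mean a linear combination, with rational coefficients, of the elements of $\theta$, or equivalently of $m$. It is *estimable* if it vanishes on $\mathcal K$. The estimable parameters are spanned by the $m_i$ with $i\in L_+$, and form a space of dimension $r=p-d$.

## 2. The esoteric constraints

### 2.1 Solving the constraints

The score vector is $U(\theta)=A^{\mathsf T}(y-\mu)$. The esoteric constraints are the equations $\alpha^{\mathsf T}U(\theta)=0$, imposed simultaneously for all $A\alpha\in\mathcal K$. The counts cancel, leaving
$$\sum_{i\in L_0}f_i\mu_i=0,\qquad f\in\mathcal K. \tag{2.1}$$
The following lemma is a form of the usual existence criterion.

**Lemma 1.** *The MLE exists if and only if (2.1) has a solution with $\log\mu\in\mathcal M$. In that case the MLE is a solution, and each coset of $\mathcal K$ in $\mathcal M$ contains exactly one solution.*

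*Proof.* An MLE has zero score, so it satisfies (2.1). If (2.1) has a solution, every non-zero $f\in\mathcal K$ takes both signs. Hence every non-zero $f\in\mathcal M$ has a positive element, or a negative element in $L_+$. The concave log-likelihood $\sum_i(y_im_i-e^{m_i})$ then tends to $-\infty$ along every ray, and so has a maximum. Also, $\sum_i e^{m_i}$ is strictly convex and coercive on each coset of $\mathcal K$, and (2.1) describes its stationary point there. ∎

Thus, when the MLE exists, the constraints make every parameter a function of the estimable ones. This function need not be simple, even for a small table.

**Example 1.** Fit $(XY,XZ,YZ)$ to a $3\times3\times2$ table whose zeros are the six counts $y_{ij1}$ with $i\ne j$. Then $\mathcal K$ consists of the vectors $f_{ij0}=0$, $f_{ij1}=a_i-a_j$, and (2.1) becomes
$$\mu_{011}-\mu_{101}=\mu_{121}-\mu_{211}=\mu_{201}-\mu_{021}=:\tau .$$
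The products $\mu_{011}\mu_{101}$, $\mu_{121}\mu_{211}$, $\mu_{201}\mu_{021}$ and $\mu_{011}\mu_{121}\mu_{201}$ have linearly independent estimable logarithms. Give these products the values $1,2,3,3$.

Then $\mu_{011},\mu_{121},\mu_{201}$ are roots $t_k$ of $t^2-\tau t-k$, for $k=1,2,3$. Multiplying $3-t_1t_2t_3$ over all eight choices of roots gives
$$-81(6\tau^6+11\tau^5+29\tau^4+49\tau^3+22\tau^2-1)=0 .$$
The monic sextic for $T=1/\tau$ has no integer root. Modulo 3 it is $T$ times the irreducible quintic $T^5+2T^3+2T^2+T+1$. Its Galois group is therefore transitive and contains a 5-cycle, so it is primitive. A solvable primitive group has prime power degree. Hence these constraints cannot be solved by radicals.

### 2.2 The functions that occur

**Definition 1.** Suppose the MLE exists, and let $\phi:\mathbb R_{>0}^s\to\mathbb R_{>0}$. The pattern of zeros *forces* $\phi$ if there are a parameter $\psi_0$ and a basis $\psi_1,\dots,\psi_r$ of the estimable parameters, with $r\ge s$, such that
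$$e^{\psi_0}=\phi(e^{\psi_1},\dots,e^{\psi_s}) \tag{2.2}$$
at every solution of (2.1). It *produces* $\phi$ if (2.2) holds at every solution for which $e^{\psi_{s+1}},\dots,e^{\psi_r}$ take certain fixed positive rational values.

A forced relation is satisfied by the MLE for all values of the positive counts.

**Definition 2.** The function $\phi$ is *admissible* if

- $F(u,\phi(u))\equiv0$ for some non-zero polynomial $F$ with rational coefficients, and
- for some $\varepsilon>0$, it extends to a holomorphic function without zeros on the sector $\{u\in(\mathbb C\setminus\{0\})^s:|\arg u_j|<\varepsilon\text{ for all }j\}$.

For $s=0$ this means that $\phi$ is a positive algebraic number.

**Theorem 1.** *For $s\ge0$ and $\phi:\mathbb R_{>0}^s\to\mathbb R_{>0}$, the following are equivalent.*

*(a) $\phi$ is admissible.*

*(b) $\phi$ is forced by a pattern of zeros in a three-way table under the model $(XY,XZ,YZ)$, with the cells in zero two-way margins omitted.*

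*(c) $\phi$ is produced by a pattern of zeros of deficiency two, under a hierarchical model for a complete table with no cells omitted.*

*(d) $\phi$ is produced by some pattern of zeros under some log-linear model.*

**Example 2.** Every positive algebraic number is forced by some pattern of zeros. So is every positive real analytic function on $(0,\infty)$ that is algebraic over $\mathbb Q(u)$. Indeed, its branches have finitely many zeros and singularities, and a thin sector avoids those that are off the positive axis.

**Example 3.** In two variables the sector condition is a real restriction. The polynomial $u_1^2-u_1u_2+u_2^2$ is admissible. The polynomial $1+(u_1-u_2)^2$ is not, because it vanishes at $(t+\mathrm i,t)$ for arbitrarily large $t$. The function
$$u_1+u_2+\sqrt{1+(u_1-u_2)^2}$$
is analytic on the orthant and Lipschitz on the log scale, but it branches at the same points. No log-linear model produces either of the last two functions.

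## 3. A representation of admissible functions

A *posynomial* will mean a non-zero Laurent polynomial with non-negative rational coefficients. By the proof of Lemma 1, solving (2.1) amounts to minimising the total mean of the zero cells. This is a geometric program (Duffin, Peterson and Zener, 1967). The next theorem shows that two unknowns suffice for any admissible function. We write $v^q=(v_1^q,\dots,v_s^q)$.

**Theorem 2.** *Let $\phi$ be admissible. There are integers $q,h\ge1$ and a posynomial $P(v,x,w)$ with these properties.*

*(i) For each $v\in\mathbb R_{>0}^s$, $P$ has a unique minimiser $(x^*,w^*)$ over $x,w>0$, and $x^*=\phi(v^q)$.*

*(ii) The exponents of $(x,w)$ in $P$ are exactly $(0,j)$ for $-1\le j\le h$, and $(\pm1,j)$ for $0\le j\le h$.*

*(iii) The monomials $1,v_1^q,\dots,v_s^q$ and $x$ occur in $P$.*

The main step is to write $\phi$, without subtraction, in terms of the unique positive root of one polynomial. The other branches of $\phi$ may be positive, may have poles, and may cross $\phi$. The sector condition lets us separate them from $\phi$ uniformly over the whole orthant.

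**Example 4.** For the constant $\phi=2+\sqrt2$, take
$$P=w+\frac6w+x+\frac{(2+w)^2}{x}=4+3\Big(w+\frac2w\Big)+\frac{(x-2-w)^2}{x}.$$
The first form has positive coefficients. The second shows that $w^*=\sqrt2$ and $x^*=2+\sqrt2$, which is property (i).

## 4. Construction of the tables

The coefficients of $P$ must be held at exact values, whereas the positive counts of a table vary freely. For three-way tables we resolve this by representing each coefficient as a number of zero cells. The constraints themselves then make the means of those cells equal.

**Theorem 3.** *Let $\phi$ be admissible. There is a pattern of zeros in a three-way table for which the model $(XY,XZ,YZ)$, with the cells in zero two-way margins omitted, has an MLE, and which forces $\phi$. Moreover, there are retained cells $i_*,i_0,\dots,i_s$ such that, for all positive counts,*
$$\frac{\hat\mu_{i_*}}{\hat\mu_{i_0}}=\phi\Big(\frac{\hat\mu_{i_1}}{\hat\mu_{i_0}},\dots,\frac{\hat\mu_{i_s}}{\hat\mu_{i_0}}\Big). \tag{4.1}$$
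*As the positive counts range over the positive integers, the argument of $\phi$ ranges over a dense subset of $\mathbb R_{>0}^s$.*

If the other estimable parameters may be held fixed, no zero margins are needed.

**Theorem 4.** *Every admissible function is produced by a pattern of zeros with $d=2$ in a complete table. The model can be taken to be the hierarchical model for a main effects logistic regression, and $\psi_0$ to be one of its log odds ratios.*

## 5. Comparison with earlier work

Geiger, Meek and Sturmfels (2006) showed that the MLE of a graphical model need not be expressible by radicals. Améndola et al. (2019) study its algebraic degree for toric models, and Duff (2025) measures the complexity of likelihood equations by their Galois groups. Huh (2014) and Duarte, Marigliano and Sturmfels (2021) characterise the estimators that are rational in the data. These results concern the map from the counts to the estimate. Theorem 1 concerns relations within the estimate that do not involve the counts, and characterises the functions that occur in every degree.

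The closest universality result is that of De Loera and Onn (2006), who represent every rational polytope by the three-way tables with given two-way margins. Their construction also uses zero margins. It preserves the polytope, but its additional cells alter the likelihood equations, and it uses particular values of the margins. Theorem 3 must control those equations for all counts.

For rational functions, representations without subtraction go back to Pólya (1928) and Handelman (1985). Nilsson and Passare (2013) relate non-vanishing on the faces of a Newton polytope to zero-free sectors. Our proof for algebraic functions borrows the normalisation argument of Artin and Mazur (1965), and the use of a dominant root from Lind (1984) and Handelman (1992). The table construction uses additive masking, as in secret sharing, and iterated graph covers similar to those of Auinger and Steinberg (2005).

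## 6. Discussion

The linear constraint found by Sharifi Far et al. belongs to a much larger class, which Theorem 1 identifies. A general method for reporting solved esoteric constraints has to accommodate every admissible function, even for the model $(XY,XZ,YZ)$ with zero margins removed.

The result also bears on interpretation. Relation (4.1) holds exactly for every table with the given zeros, while its arguments respond to the data. A regularity among fitted values in a sparse table may therefore reflect only where the zeros fell.

Our tables are large, and we give no bound on their size. Theorem 3 uses zero margins, and Theorem 4 holds some estimable parameters fixed. We do not know whether every admissible function is forced in a complete table with no cells omitted.

## Appendix

### A.1 Proof of Theorem 1

Theorems 3 and 4 show that (a) implies (b) and (c), and each of these implies (d). Assume (d).

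The linear relations defining $\mathcal M$ and the $\psi_j$ have rational coefficients. After exponentiation they become polynomial equations over $\mathbb Q$ in positive unknowns, and so do the equations (2.1). By the Tarski–Seidenberg theorem, the graph of $\phi$ is semialgebraic over $\mathbb Q$. It has empty interior, so it lies in the zero set of a non-zero rational polynomial.

For the sector condition, let the columns of $B$ be a basis of $\mathcal K$. Let the columns of $C$ be the first $s$ of $r$ vectors in $\mathcal M$ dual to $\psi_1,\dots,\psi_r$. For $\mu>0$ and $D=\operatorname{diag}(\mu)$, put
$$\Pi=B(B^{\mathsf T}DB)^{-1}B^{\mathsf T}D,$$
with $\Pi=0$ if $d=0$. By Cramer's rule and the Cauchy–Binet formula, $\Pi g$ is a convex combination of the vectors $BB_J^{-1}g_J$. Here $B_J$ runs over the invertible $d\times d$ row submatrices, with weights proportional to $\det(B_J)^2\prod_{i\in J}\mu_i$ (Ben-Tal and Teboulle, 1990). Hence $\|\Pi\|_\infty\le\kappa$ for some $\kappa\ge1$ independent of $\mu$.

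Fix a real value $\psi^0$ of $(\psi_1,\dots,\psi_s)$. Let $\mu$ be the corresponding solution of (2.1), with the other estimable parameters at their fixed values. For $\zeta\in\mathbb C^s$, consider the map
$$g\mapsto (I-\Pi)C\zeta-\Pi(e^g-\mathbf 1-g),$$
where the exponential acts elementwise. On the complex ball $\|g\|_\infty\le1/(4\kappa)$ its Lipschitz constant is at most $1/2$. It preserves this ball if $(1+\kappa)\|C\zeta\|_\infty\le1/(8\kappa)$. So it has a fixed point $g(\zeta)$, holomorphic on a polydisc whose radius $\varepsilon$ does not depend on $\psi^0$.

At the fixed point, $g-C\zeta$ lies in the range of $B$ and $\Pi(e^g-\mathbf 1)=0$. As $B^{\mathsf T}\mu=0$, this gives $B^{\mathsf T}De^g=0$. For real $\zeta$, the vector $\log\mu+g(\zeta)$ is real, and by Lemma 1 it is the solution at $\psi^0+\zeta$.

Thus $\psi_0$ extends holomorphically to the polydisc of radius $\varepsilon$ about each real point. When two such polydiscs meet, their intersection is convex and contains a real open set, so the extensions agree. They define $\psi_0$ on the tube $|\operatorname{Im}\psi_j|<\varepsilon$, and $e^{\psi_0}$ is the required extension of $\phi$. ∎

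### A.2 Proof of Theorem 2

We use standard facts about toric varieties (Cox, Little and Schenck, 2011), and two classical theorems.

- *Pólya (1928).* If a form is positive on the standard simplex, its product with a sufficiently high power of the sum of the variables has positive coefficients.
- *Zariski (1950).* The completion of a local ring of a normal variety in characteristic zero is an integrally closed domain.

**Lemma 2.** *Let $\phi$ be admissible. There are an integer $q\ge1$, a smooth affine variety $V$ over $\mathbb Q$ with coordinate ring $R$ and function field $\mathbb Q(v)$, and a compact set $S\subset V(\mathbb R)$ containing the positive orthant as a dense subset, such that:*

*(i) every element of $R$ that is positive on $S$ is a ratio of posynomials;*

*(ii) $\phi(v^q)=\rho\,\xi$, where $\rho$ is a ratio of posynomials and $\xi$ extends to a positive real analytic function near each point of $S$.*

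*Proof.* For $s=0$ take a point. Otherwise, let $F(u,T)$ be the irreducible polynomial of $\phi$, and put $q=(\deg_TF)!$. Let $\Delta(u)\not\equiv0$ be the product of its leading coefficient, constant coefficient and discriminant in $T$.

Choose a smooth projective fan refining the normal fan of the Newton polytope of $\Delta$. Let $\bar V$ be its toric variety, with torus coordinates $v$, and let $S$ be the closure of the positive orthant. Embed $\bar V$ in projective space by monomials $v^a$, with sum $\Sigma$, and let $V$ be the part where $\Sigma\neq0$. Then $R$ is generated by the ratios $v^a/\Sigma$. In these coordinates, $S$ is the intersection of $V$ with the standard simplex.

For (i), write the given element as a rational polynomial in these ratios. Adding a large multiple of the sum of squares of the equations of $V$ makes the polynomial positive on the whole simplex. Now homogenise and apply Pólya's theorem.

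For (ii), work in a toric chart with monomial coordinates $t\in\mathbb C^s$, in which $S$ is $[0,\infty)^s$. The function $\tilde\phi=\phi(v^q)$ is holomorphic and zero-free on a thin convex sector in $t$. By the choice of fan, $\Delta(v^q)$ is a monomial times $\Delta_1(t^q)$, where $\Delta_1$ is a polynomial and $\Delta_1(0)\ne0$.

Split $t=(t',t'')$ and consider a boundary point $(0,t''_0)$ with $t''_0>0$. We claim that near this point
$$\tilde\phi=(t')^{\gamma}g, \tag{A.1}$$
for an integer vector $\gamma$ and a zero-free function $g$ holomorphic on a full neighbourhood.

First take any point $(0,t'')$ with $t''$ in the sector and $\Delta_1(t^q)\ne0$. In the coordinates $t^q$, the roots of $F$ form an unramified cover of a small polydisc with its coordinate hyperplanes removed. The monodromy about each hyperplane has order dividing $q$, so the roots are single-valued in $t$. Off the hyperplanes they are finite and non-zero, and they and their reciprocals grow at most polynomially. Each root therefore has the form (A.1). On the connected intersection of a small polydisc with the sector, $\tilde\phi$ is one of these roots.

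Now suppose $\Delta_1(t^q)$ vanishes at $(0,t''_0)$. It is not identically zero on $t'=0$. So there is a small complex vector $\nu$ such that it has no zero on the circle $(0,t''_0+e^{\mathrm i\vartheta}\nu)$, while the corresponding closed disc lies in the $t''$-sector. Formula (A.1) holds near each point of this circle. The exponent $\gamma$ is locally constant, hence constant, and the functions $g$ agree on overlaps. The function
$$\frac1{2\pi}\int_0^{2\pi}g(t',t''+e^{\mathrm i\vartheta}\nu)\,d\vartheta$$
is holomorphic near $(0,t_0'')$. For $t'$ in the sector it equals $\tilde\phi/(t')^\gamma$, by the mean value property. The same integral of $1/g$ extends the reciprocal. This proves the claim. The function $g$ is real and positive at nearby real points, because it is zero-free and is positive on the orthant.

Each toric boundary divisor meets $S$ in a connected set, so it receives a single exponent in (A.1). Write the resulting invariant divisor as a difference of two very ample invariant divisors. For a very ample divisor $\sum_j k_jD_j$, the sum of its monomial sections is a posynomial. Near each point of $S$, it equals $\prod_j t_j^{-k_j}$ times a positive analytic function. A ratio $\rho$ of two such sums therefore has the same exponents as $\tilde\phi$, and $\xi=\tilde\phi/\rho$ satisfies (ii). ∎

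**Lemma 3.** *Let $\phi$ be admissible. There are $q,n\ge1$ and posynomials $C_0,\dots,C_n$, $G_0,\dots,G_{n-1}$, $H_0,\dots,H_{n-1}$ in $v$ such that*
$$\phi(v^q)=\frac{\sum_{j<n}G_j(v)(w^*)^j}{\sum_{j<n}H_j(v)(w^*)^j},$$
*where $w^*$ is the unique positive root of $\sum_{j=1}^nC_j(v)w^j=C_0(v)$.*

*Proof.* Use the notation of Lemma 2. Let $E=\mathbb Q(v,\xi)$ have degree $n$ over $\mathbb Q(v)$. The integral closure $R'$ of $R$ in $E$ is a finite $R$-module, with generators $g_1=1,g_2,\dots,g_N$.

For $z\in S$, let $\mathcal O_z$ be the ring of real analytic germs at $z$, and let $\hat{\mathcal O}_z$ be its completion. The germ of $\xi$ embeds $E$ in the fraction field of $\mathcal O_z$. As $\mathcal O_z$ is integrally closed, it contains $R'$. In particular, the elements of $R'$ are continuous functions on $S$.

Let $\chi(c;T)\in R[c,T]$ be the characteristic polynomial of multiplication by $\sum_k c_kg_k$ on $E$. It splits into linear forms over an integral extension of $R$, and evaluation at $z$ extends to a homomorphism from that extension to $\mathbb C$. Hence
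$$\chi_z(c;T)=\prod_{j=1}^n\big(T-\ell_{z,j}(c)\big)$$
for complex linear forms $\ell_{z,j}$. Since $\sum_k c_kg_k$ is a root of $\chi$, we may take $\ell_{z,1}(c)=\sum_k c_kg_k(z)$.

*Step one: separating the branch at one point.* The ring $R'\otimes_{\mathbb Q}\mathbb R$ is normal. The ring $R'\otimes_R\hat{\mathcal O}_z$ is the product of its completed local rings above $z$. By Zariski's theorem, this product contains every idempotent of its total ring of fractions, which is $E\otimes_{\mathbb Q(v)}\operatorname{Frac}\hat{\mathcal O}_z$.

The germ of $\xi$ splits off a one-dimensional factor of the latter algebra. Write the corresponding idempotent as $\sum_k c_kg_k$, with $c_k\in\hat{\mathcal O}_z$. Its characteristic polynomial is $T^{n-1}(T-1)$, and its image in $\hat{\mathcal O}_z$ is 1. Taking constant terms gives $c\in\mathbb R^N$ with $\ell_{z,1}(c)=1$ and $\ell_{z,j}(c)=0$ for $j>1$. Multiplying the element by $n+2$ and subtracting $g_1$ changes these values to $n+1$ and $-1$.

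*Step two: separating it on all of $S$.* Choose $0<\varepsilon<1/2$ so small that the following holds. If a real monic polynomial has one real root within $\varepsilon$ of $n+1$, and its other $n-1$ roots are within $\varepsilon$ of $-1$, then:

- all its non-leading coefficients are negative;
- the monic factor formed from the other roots has positive coefficients.

This is possible because $(T-n-1)(T+1)^{n-1}$ has both properties.

For each $z$, the set of $c\in\mathbb R^N$ satisfying
$$|\ell_{z,1}(c)-n-1|<\varepsilon,\qquad |\ell_{z,j}(c)+1|<\varepsilon\quad(j>1)$$
is convex, and it is non-empty by step one. These conditions are open in $(z,c)$, by continuity of $\ell_{z,1}$ and of the roots. A partition of unity gives a continuous solution $c(z)$ on $S$. By compactness and the Weierstrass theorem, we may take all $c_k$ in $R$.

Put $\eta=\sum_k c_kg_k$, and let $\chi\in R[T]$ now denote its characteristic polynomial. As $\eta$ is a simple root, $\chi$ is its minimal polynomial. Thus $E=\mathbb Q(v,\eta)$ and $R[\eta]=R[T]/(\chi)$.

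*Step three: expressing $\xi$.* Since $\eta(z)$ is a simple root of $\chi_z$, the ring $\mathcal O_z$ is a direct factor of $\mathcal O_z[T]/(\chi)$. It is therefore flat over $R[\eta]$. Write $\xi=a_0/b_0$ with $a_0,b_0\in R[\eta]$, and consider the ideal
$$I=\{b\in R[\eta]:b\xi\in R[\eta]\}=(b_0:a_0).$$
Flatness and $\xi\in\mathcal O_z$ give $I\mathcal O_z=\mathcal O_z$. So some element of $I$ is non-zero at $z$. By compactness, a finite sum of squares $b\in I$ is positive on $S$. Then $\xi=a/b$, with $a,b\in R[\eta]$ both positive on $S$.

*Step four: making the coefficients positive.* Write $\chi_z(T)=(T-\eta(z))Q_z(T)$. Multiplication by $T/\eta(z)$ on $\mathbb R[T]/(\chi_z)$ has the simple eigenvalue 1. Its other eigenvalues have modulus at most $(1+\varepsilon)/(n+1-\varepsilon)<1$. Its powers therefore converge, uniformly on the compact set $S$, to the projection
$$g\mapsto g(\eta(z))\,Q_z(T)/Q_z(\eta(z)).$$
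The coefficients of $Q_z$ are positive. So for large $k$, all the coefficients of $\eta^ka$ and $\eta^kb$ in the basis $1,\eta,\dots,\eta^{n-1}$ are elements of $R$ that are positive on $S$.

By Lemma 2(i), these coefficients are ratios of posynomials. So are the negatives of the non-leading coefficients of $\chi$. Set $w^*=1/\eta$, multiply by $\rho$, and clear denominators. ∎

*Proof of Theorem 2.* Put $G=\sum_j G_jw^j$, $H=\sum_j H_jw^j$, $C=\sum_{j\ge1}C_jw^j$ and $h=2n-1$. After multiplying $G$ and $H$ by a common monomial, we may assume that $H_0$ has a constant term. We have $C^2=\sum_{j=1}^hE_jw^{j+1}$ with posynomials $E_j$. Define
$$W=1+\frac{C_0^2}{w}+\sum_{j=1}^h\frac{E_j}{j}w^j .$$
Then $\partial W/\partial w=(C^2-C_0^2)/w^2$, so $w^*$ is the unique minimiser of $W$. For a large integer $M$, let
$$\lambda=M\sum_{a\in\mathbb Z^s,\ \|a\|_\infty\le M}v^a,\qquad P=\lambda W+(1+w)\frac{(xH-G)^2}{x}.$$
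Property (i) follows from Lemma 3. Expanding the square,
$$P=\big[\lambda W-2(1+w)GH\big]+(1+w)H^2x+(1+w)G^2x^{-1}.$$
The subtracted term involves only $w^0,\dots,w^h$. For large $M$, each of $w^{-1},\dots,w^h$ therefore has a posynomial coefficient in the bracket, and the coefficient of $w^0$ contains $1,v_1^q,\dots,v_s^q$. So $P$ is a posynomial satisfying (ii) and (iii). ∎

### A.3 Proof of Theorem 3

Write the posynomial of Theorem 2 as $P=\sum_{a\in\mathcal A}p_at^a$, where $t=(v,x,w)$, $\mathcal A\subset\mathbb Z^k$, $k=s+2$ and $p_a>0$. Two lemmas construct the zero cells.

**Lemma 4.** *There are a non-empty finite set $\Omega$, a map $a:\Omega\to\mathcal A$, and three partitions of $\Omega$ into blocks, such that:*

*(A) the sizes of the fibres $\Omega_a$ are proportional to $p_a$;*

*(B) each coordinate of $a(\cdot)$ lies in the span $\mathcal M_0$ of the indicators of the blocks;*

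*(C) for each block, the proportion of $\Omega_a$ lying in it is an affine function of $a$.*

*Proof.* The statement is invariant under translation, so assume $a\ge0$ on $\mathcal A$. Let $M$ be a large integer. Draw $a$ with probability proportional to $p_a$, and draw $g$ independently and uniformly from $\{0,\dots,M-1\}^k$. Write $g+a=g'+Mc$, with $g'$ in the same box and $c\in\{0,1\}^k$. Given $a$, the vector $g'$ is uniform and $c$ has mean $a/M$.

Next draw $b,b'\in\{0,1\}^k$. If $c\ne0$, take $b$ uniform and $b'=\mathbf 1-b$. If $c=0$, use a joint law $\nu_a$ with uniform marginals, to be chosen. Set
$$F_1=(g,b),\qquad F_2=(g',b'),\qquad F_3=c+b+b'.$$
Given $a$, both $F_1$ and $F_2$ are uniform, and
$$a=-(g+Mb)+(g'-Mb')+MF_3. \tag{A.2}$$

Let $\sigma$ be the law of the sum of two independent uniform elements of $\{0,1\}^k$. We want $F_3$ to have the conditional law
$$\sigma+\sum_{j=1}^k\frac{a_j}{M}\big(\delta_{\mathbf 1+e_j}-\delta_{\mathbf 1}\big), \tag{A.3}$$
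where $\delta$ denotes a point mass and $e_j$ a unit vector. Subtract the contribution of the event $c\ne0$, and divide by $\Pr(c=0\mid a)$. This prescribes the law of $b+b'$ under $\nu_a$. It is a rational signed measure on $\{0,1,2\}^k$ with mass 1 and mean $\mathbf 1$, and it equals $\sigma+O(1/M)$.

Addition maps the signed measures for $(b,b')$ with zero marginals onto the signed measures on $\{0,1,2\}^k$ with zero mass and zero first moment. By duality, it suffices to check that $\Phi(b+b')=\Phi_1(b)+\Phi_2(b')$ implies that $\Phi$ is affine. The identity gives $\Phi(b+b')+\Phi(0)=\Phi(b)+\Phi(b')$. Taking disjoint supports shows that $\Phi$ is affine on $\{0,1\}^k$, and hence on all sums.

Applying a fixed rational right inverse of this map gives a suitable $\nu_a$ within $O(1/M)$ of the uniform law. For large $M$ it is a probability law.

All the probabilities are rational, so the experiment can be realised on a finite set $\Omega$ with the uniform law. Take the partitions defined by $F_1,F_2,F_3$. Then (A) holds, (A.2) gives (B), and (A.3) with the uniformity of $F_1$ and $F_2$ gives (C). ∎

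We regard the levels of $X$, $Y$ and $Z$ as the vertices of a tripartite graph. Cells are then triangles, and the entries of the two-way margins are edges.

**Lemma 5.** *In Lemma 4, $\Omega$ can be taken to be the set of all triangles of a tripartite graph, with the blocks being the sets of triangles through an $XY$, $XZ$ or $YZ$ edge.*

*Proof.* Form the graph $\Gamma$ whose vertices are the points of $\Omega$ and the blocks. Join each point to its block in the $i$th partition by an edge of colour $i$.

Define a cover $\Gamma'$ as follows. Its vertices are the pairs $(z,\gamma)$, where $z$ is a vertex and $\gamma$ is a set of edges of $\Gamma$. For each edge $e=zz'$, join $(z,\gamma)$ to $(z',\gamma\triangle\{e\})$. A walk from $(z,\gamma)$ to $(z',\gamma')$ projects to a walk that uses exactly the edges of $\gamma\triangle\gamma'$ an odd number of times.

The cover has constant degree, and each of its blocks maps bijectively to a block of $\Gamma$. So (A)–(C) persist for $\Gamma'$, and for $\Gamma''=(\Gamma')'$.

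In either cover, label each point by its connected components $X$, $Y$ and $Z$ in the subgraphs with colours $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Each block carries two of these labels. We verify three facts.

*A block is determined by its two labels.* Suppose that blocks $(\beta,\gamma)$ and $(\beta',\gamma')$ of colour 1 have the same $X$ and $Y$. Then $\gamma\triangle\gamma'$ contains only edges of colour 1, and it has even degree at each point. A point has just one edge of that colour, so the set is empty. Hence $\gamma=\gamma'$, and then $\beta=\beta'$. The other colours are treated in the same way.

*A point is determined by its three labels.* Otherwise, two points would share two blocks. The resulting 4-cycle would project to a cycle with four distinct edges, each used once. Such a cycle does not lift to a closed walk.

*In $\Gamma''$, three labels that occur in pairs occur together.* Let $(\beta_i,\gamma_i)$, $i=1,2,3$, be the blocks carrying the three pairs. The $i$th and $j$th are joined by a walk in colours $i$ and $j$. So $\gamma_i\triangle\gamma_j$ consists of the edges of these two colours at the points of some set $S_{ij}$ in $\Gamma'$.

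The symmetric difference of the three edge sets is empty, so $S_{12}=S_{13}=S_{23}$. This set is non-empty, because $\beta_1\ne\beta_2$. Its points lie on all three projected walks, and so have the same labels in $\Gamma'$. It is therefore a single point $\omega$, joined to each $\beta_i$ by an edge $e_i$. The set $\gamma=\gamma_i\triangle\{e_i\}$ does not depend on $i$, and the point $(\omega,\gamma)$ lies in all three blocks.

The required graph has the labels of $\Gamma''$ as its vertices and the blocks as its edges. ∎

*Proof of Theorem 3. Step one: adding the positive cells.* Let $\Omega^0,\Omega^1,\dots,\Omega^s$ be the fibres belonging to the monomials $1,v_1^q,\dots,v_s^q$.

For each $j=0,\dots,s$, take a triangulated torus with vertex set $(\mathbb Z/3J)^2$, where $J$ is large. Its upward triangles are $\{z,z+e_1,z+e_2\}$, and its downward triangles are $\{z,z-e_1,z-e_2\}$. It has no other 3-cliques, and each edge lies in one triangle of each kind. The value of $z_1-z_2$ modulo 3 assigns each vertex to $X$, $Y$ or $Z$.

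Mark $|\Omega^j|$ upward triangles at mutual distance at least 4. Identify them with the triangles of $\Omega^j$, respecting $X$, $Y$ and $Z$. All the other vertices of the tori are new. Let $L_0=\Omega$, and let $L_+$ consist of the unmarked triangles of the tori.

The gluing adds no edge between old vertices. The marked vertices adjacent to a new vertex, or to either end of an edge between new vertices, belong to a single marked triangle. Hence the unmarked edges and triangles remain distinct, and every 3-clique with a new vertex comes from a torus. So $L=L_0\cup L_+$ is the set of all triangles of the glued graph.

*Step two: finding $\mathcal K$.* The space $\mathcal M$ of the model $(XY,XZ,YZ)$ on $L$ consists of the functions obtained by summing edge weights around each triangle. We claim that $f\in\mathcal M$ if and only if $f|_\Omega\in\mathcal M_0$ and, on each torus,
$$\sum_{\text{upward}}f=\sum_{\text{downward}}f. \tag{A.4}$$

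Necessity is clear. For sufficiency, first choose weights on the old edges that give $f|_\Omega$. The unmarked triangles of a torus, joined across unmarked edges, form a bipartite graph. It is connected, since a path can detour around the vertices of any marked triangle. On a connected bipartite graph, edge weights with prescribed vertex sums exist whenever the totals on the two sides agree. After subtracting the weights of the marked edges, this condition is (A.4). The claim follows, and therefore
$$\mathcal K=\Big\{f\in\mathcal M_0:\sum_{\omega\in\Omega^j}f_\omega=0,\ \ j=0,\dots,s\Big\}, \tag{A.5}$$
with each $f$ extended by zero to $L_+$.

*Step three: solving the constraints.* For $\tau>0$ and $v>0$, put
$$t^*=(v,x^*,w^*),\qquad \mu^*_\omega=\tau\,(t^*)^{a(\omega)}\quad(\omega\in\Omega).$$
By (B), $\log\mu^*\in\mathcal M_0$, and by step two it extends to an element of $\mathcal M$.

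Let $f\in\mathcal K$. By (C), its average on $\Omega_a$ has the form $c_0+\sum_{j=1}^kc_ja_j$. By (A.5), $c_0=c_1=\dots=c_s=0$. Property (A) now gives
$$\sum_{\omega\in\Omega} f_\omega\mu^*_\omega\ \propto\ \Big(c_{s+1}\,x\frac{\partial P}{\partial x}+c_{s+2}\,w\frac{\partial P}{\partial w}\Big)(t^*)=0 .$$
So (2.1) has a solution, and the MLE on $L$ exists.

In particular, every edge lies in a positive cell, since otherwise its indicator would contradict (2.1). Give the count zero to all cells of the full three-way table outside $L$. The positive two-way margins are then exactly the edges. By step one, omitting the cells in zero margins leaves exactly $L$.

Let $m$ be any solution of (2.1). Choose $\tau$ and $v$ so that $\log\mu^*$ and $m$ have the same averages on $\Omega^0,\dots,\Omega^s$. By (A.5), replacing $m|_\Omega$ by $\log\mu^*$ gives a solution in the same coset of $\mathcal K$. Lemma 1 implies that $m|_\Omega=\log\mu^*$.

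Choose $i_j\in\Omega^j$, and choose $i_*$ in the fibre of the monomial $x$. Then
$$\mu_{i_j}/\mu_{i_0}=v_j^q\quad(1\le j\le s),\qquad \mu_{i_*}/\mu_{i_0}=\phi(v^q),$$
which proves (4.1). For Definition 1, take $\psi_0=m_{i_*}-m_{i_0}$, and let $\psi_j$ be the average of $m$ on $\Omega^j$ minus its average on $\Omega^0$. The parameters $\psi_1,\dots,\psi_s$ are estimable by (A.5), and linearly independent because $v$ is arbitrary.

*Step four: attaining the arguments.* Fix $v$. Since $\mu^*$ is orthogonal to $\mathcal K$, it extends to a vector $\delta\in\mathcal M^\perp$. Each torus has unmarked triangles of both kinds. So $\log\mu^*$ has an extension $\log\mu\in\mathcal M$ with $\mu>\delta$ on $L_+$. The real table $y=\mu-\delta$ has the required pattern of zeros, and its MLE is $\mu$. The MLE is continuous and homogeneous in $y$, so rational approximation and rescaling prove the density statement. ∎

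### A.4 Proof of Theorem 4

Take $P$, $q$ and $h$ from Theorem 2, and let $l$ be the number of monomials of $P$. Use binary variables $X_0,\dots,X_{2h},Z$, and a variable $Y$ with $l$ levels. Consider the hierarchical model
$$(X_0X_1\cdots X_{2h}Y,\ X_0Z,\ \dots,\ X_{2h}Z).$$
Call each value of $(X_0,\dots,X_{2h},Y)$ a *row*. A row has two cells and its own intercept, and the logit of $Z$ is affine in $X_0,\dots,X_{2h}$. Give each row the type
$$e=\Big(X_0,\ \sum_{j=1}^{2h}X_j-h\Big)\in\{0,1\}\times\{-h,\dots,h\}.$$

By Theorem 2(ii), the non-zero types agree up to sign with the non-zero exponents of $(x,w)$ in $P$. Each type has at least $l$ rows. We can therefore assign to each row of type $e\ne0$ a term of $P$ with exponent $e$ or $-e$, so that every term involving $x$ or $w$ is used. Divide the coefficient of each term equally among its rows.

In such a row, put a zero at $Z=1$ if the exponent is $e$, and at $Z=0$ if it is $-e$. All other cells are positive, including both cells of every row of type 0.

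The logit of an element of $\mathcal K$ vanishes on the rows of type 0. These rows affinely span the subspace $e=0$, so the logit is a linear function of $e$. Any such logit is possible, and the intercept of each row is then determined by a positive cell. Hence $d=2$.

Define a family of means in the model, indexed by $(v,x,w)$, as follows.

- The logit is $e_1\log x+e_2\log w$.
- In a row with assigned term $c\,v^a(x^{e_1}w^{e_2})^{\pm1}$, the positive cell has mean $c\,v^a$. The mean of the zero cell is then the assigned term.
- In $s$ of the rows of type 0, the means are $v_1^q,\dots,v_s^q$. In the other rows of type 0 they are 1.

Varying $(x,w)$ traces out a coset of $\mathcal K$. On it, the total mean of the zero cells is $P$ minus a function of $v$. So $(x^*,w^*)$ solves (2.1). By Lemma 1, the MLE exists and this is the only solution in the coset.

Let $\psi_1,\dots,\psi_s$ be the log means at $Z=0$ in the $s$ chosen rows. Complete them to a basis of the estimable parameters using log means of positive cells. Subtract rational multiples of $\psi_1,\dots,\psi_s$ from the added elements to make them constant on the family. Their values are then logarithms of positive rationals, and fixing these values singles out exactly the cosets in the family. With $\psi_0=\theta^{X_0Z}=\log x$, every solution in those cosets satisfies
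$$e^{\psi_0}=x^*=\phi(v^q)=\phi(e^{\psi_1},\dots,e^{\psi_s}).\qquad ∎$$
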